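# Verifying the H∞-norm in exact arithmetic is as hard as matrix multiplication, even in condensed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a system of order $n$ is in staircase form, Newton's method locates a peak of its frequency response at $O(n^2)$ operations per step. We prove that confirming that no higher peak exists is as hard as matrix multiplication, whose exponent we denote by $\alpha$. For stable single-input single-output systems in staircase form, computing any finite upper bound on the $H_\infty$-norm takes $\Omega(n^\alpha)$ operations in the worst case. For complex data, testing whether the norm is below one takes $\Omega(n^\alpha)$ operations on every zero pattern that contains the diagonal and is attainable by unitary similarity. Both results are in exact arithmetic. They hold for randomized algorithms and for deterministic algorithms given an arbitrary untrusted certificate, and the exponent is attained. In finite precision, approximating the norm within a polynomial factor, in staircase or Schur form, is at least as hard as detecting a triangle in a graph.

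**Key words.** $H_\infty$-norm, staircase form, Schur form, certificate, border rank, matrix multiplication

**AMS subject classifications.** 65F15, 68Q17, 93C80

## 1. Introduction

Robustness margins and model reduction errors are measured in the $H_\infty$-norm, and these applications need a bound on it from above. Take a linear system

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1.1}$$

with transfer function $G(s)=C(sI-A)^{-1}B+D$. If $A\in\mathbb C^{n\times n}$ is stable, meaning that its spectrum lies in the open left half-plane, then

$$\|G\|_\infty=\sup_{\omega\in\mathbb R}\sigma_{\max}(G(i\omega)).\tag{1.2}$$

Since we prove lower bounds on cost, we restrict attention to one input and one output.

The level set methods [13, 9, 10] find the global maximum in (1.2) from the eigenvalues of Hamiltonian matrices, at $O(n^3)$ operations per iteration. Freitag, Spence, and Van Dooren [16] apply Newton's method to a bordered linear system instead. After one unitary reduction to staircase form, each step costs $O(n^2)$. Their method finds a local maximum, and they point out that checking it globally brings back the expensive eigenvalue computation. The same division between cheap local work and an expensive global test appears in [6, 17]. Condensed forms were used earlier to speed up the local work in [20, 24].

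It is natural to ask whether a condensed form can make the global test cheap too, as tridiagonal form does for the largest eigenvalue of a Hermitian matrix. Let $\alpha$ be the exponent of matrix multiplication. It satisfies $2\le\alpha<2.38$, and the recent preprint [23] gives $\alpha\le 9/4$. Counting the reduction itself as free, we prove the following.

(a) In staircase form, computing *any* finite upper bound on $\|G\|_\infty$ has exponent $\alpha$, already for real data. So does testing a Hessenberg matrix for stability (Theorem 2.1).

(b) For complex data, testing $\|G\|_\infty<1$ has exponent $\alpha$ on *every* zero pattern that contains the diagonal and is attainable by unitary similarity (Theorem 2.3).

(c) In staircase or Schur form, approximating $\|G\|_\infty$ within a polynomial factor is at least as hard as triangle detection, even for polynomially conditioned systems with entries of $O(\log n)$ bits (Theorem 5.1).

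Results (a) and (b) are unconditional worst-case statements in exact arithmetic. They allow either randomization or an arbitrary certificate. By contrast, $\|G\|_\infty>1$ has a certificate that can be checked in $O(n^2)$ operations: a frequency $\omega$ and the vector $(i\omega I-A)^{-1}B$.

Lower bounds in terms of $\alpha$ are known for full matrices. They cover the determinant [5], polynomials in determinantal ideals [3], and the deterministic verification of a matrix product [14]. Guaranteed condition estimation is related to such verification in [15]. Deriving lower bounds from the polynomials tested by a decision procedure, and passing to approximate complexity, goes back to [21, 11]. Triangle detection was used for spectral sums in [22].

These results do not cover condensed forms. In staircase form a determinant costs only $O(n^2)$, as does a Newton step towards any single peak. The difficulty lies at *corners* of the set $\{\|G\|_\infty\le1\}$, where many frequencies are active at once, and our proof works at those points.

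Section 2 states the main theorems and reformulates them in terms of third derivatives. Section 3 proves a general lower bound at a corner, which section 4 applies to condensed forms. Section 5 gives the finite precision examples.

## 2. Reformulation of the problem

A *program* is a finite algebraic computation tree over $\mathbb R$ [12]. Each step applies one of $+,-,\times,\div$ to inputs, real constants, or earlier results, or branches on whether such a value is negative, zero, or positive. Each division is preceded by a test that the divisor is nonzero. A complex entry counts as two real inputs. The *cost* is the largest number of steps on a path, and the program may depend on $n$.

A program also has auxiliary real inputs, which are used in one of two ways.

**(C)** They form a *certificate*, and the program may decline to answer. For each admissible input, no certificate produces a wrong answer and some certificate produces an answer. For a yes/no question, certificates are required only for "yes".

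**(R)** They are drawn from a fixed Borel probability distribution. For each admissible input, the answer is correct with probability at least $2/3$.

In model (C), the solution of a linear system, an eigenpair, a square root, or the exact limit of a Newton iteration costs only the evaluation of its residual. Starting values are chosen ideally. Thus a complete run of the method of [16] is charged $O(n^2)$.

**THEOREM 2.1.** *Consider real systems in which $A$ is upper Hessenberg with unit subdiagonal, $B=e_1$, $C=e_n^T$, and $D=0$. In either model, a program that returns a finite number $\gamma\ge\|G\|_\infty$ for every stable system of this kind has cost $\Omega(n^\alpha)$. The same holds for a program that decides whether such a matrix $A$ is stable.*

In Schur form a crude upper bound is easy to compute, so for general patterns we consider the level test. Write

$$\Sigma=\begin{bmatrix}D&C\\B&A\end{bmatrix},$$

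with indices $0,\dots,n$. For $\Gamma\subset\{0,\dots,n\}^2$, let $\mathcal L_\Gamma$ be the space of complex matrices $\Sigma$ that vanish outside $\Gamma$.

**DEFINITION 2.2.** *The pattern $\Gamma$ is a condensed form if it contains the diagonal and every complex system in some nonempty open set can be moved into $\mathcal L_\Gamma$ by a unitary change of state variables.*

The staircase and Schur forms are examples. Other patterns attainable by unitary similarity are studied in [2].

**THEOREM 2.3.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $\Gamma$ be a condensed form. Suppose that a program, in either model, accepts the stable systems in $\mathcal L_\Gamma$ with $\|G\|_\infty<1$ and rejects those with $\|G\|_\infty>1$. Then its cost is at least $c_0n^\alpha$.*

The exponent is attained in both theorems. Put

$$\chi(s)=\det(sI-A),\qquad \nu(s)=\chi(s)G(s)=s\chi(s)-\det(sI-\Sigma).\tag{2.1}$$

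These polynomials can be computed in $O(n^{\alpha+\epsilon})$ operations for every $\epsilon>0$ [19]. The Routh test for $\chi$ and the Sturm test for $|\chi(i\omega)|^2-|\nu(i\omega)|^2$ then cost $O(n^2)$. If $D=0$, then $\|G\|_\infty^2\le\int(|G(i\omega)|^2+|G'(i\omega)|^2)\,d\omega$, and this integral also costs $O(n^2)$ [4, Chapter 5].

We now turn to trilinear forms. The *rank* of a complex trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is at most $r$ if it is a limit of forms of rank at most $r$. This is a Zariski closed condition [12]. Real forms are always complexified. Let $\langle k\rangle$ denote the form $\operatorname{tr}(XYZ)$ on $k\times k$ matrices. By Bini's theorem [7], its border rank is at least $k^\alpha$.

Call a trilinear form *$(r,c)$-simple* if it has border rank at most $r$ after each argument is restricted to a suitable subspace of codimension at most $c$. We write $\mathrm D^3f(x)$ for the third derivative of $f$, viewed as a trilinear form. Three properties will be used.

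**(S1)** Scalar multiplication and linear substitutions in the three arguments preserve $(r,c)$-simplicity.

**(S2)** The $(r,c)$-simple forms make up a Zariski closed set. Indeed, the border rank condition is closed jointly in the form and the subspaces, and Grassmannians are complete.

**(S3)** If $\Psi$ and $f$ are holomorphic and $\mu^T=\mathrm Df(\Psi(x))$, then $\mathrm D^3(f\circ\Psi)(x)$ and $\mathrm D^3(\mu^T\Psi)(x)$ agree on $\ker \mathrm D\Psi(x)$. This follows from the chain rule.

**LEMMA 2.4.** *If $\langle k\rangle$ is $(r,c)$-simple, then $r\ge\lfloor k^2/(2k+16c)\rfloor^\alpha$.*

*Proof.* The form is unchanged when $X_{pq}$, $Y_{ql}$, and $Z_{lp}$ are multiplied by $\tau^{a_p-b_q}$, $\tau^{b_q-e_l}$, and $\tau^{e_l-a_p}$. Choose integer weights so that the $k^2$ exponents in each matrix are distinct. As $\tau\to0$, the images of the three subspaces converge to subspaces spanned by matrix units. The border rank on these is still at most $r$.

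Call an index pair bad if its matrix unit is missing. Each of the three index sets is involved in at most $2c$ bad pairs, so at least $k/2$ of its indices lie in at most $4c/k$ bad pairs. Let $k'=\lfloor k^2/(2k+16c)\rfloor$. Choose $k'$ such indices from each set in turn, avoiding bad pairs with those already chosen. This is possible because $k'+8ck'/k\le k/2$. The corresponding restriction is $\langle k'\rangle$. ∎

Both theorems are therefore reduced to one statement: a program of cost $T$ makes $\langle k\rangle$ an $(O(T),O(n))$-simple form for some $k=\Omega(n)$.

## 3. The corner argument

A *product system of size $L$* is a set

$$W=\{(x,w):q_j(x,w)=0\text{ for all }j\},\qquad q_j=\ell_j\ell_j'-\ell_j'',$$

where $x$ and $w$ are real vectors, the $\ell_j,\ell_j',\ell_j''$ are affine, and at most $L$ of the finitely many $q_j$ are nonlinear.

The inputs that can follow a given path of a program of cost $T$ form the projection of a product system of size at most $2T$. Here $w$ contains the certificate and the intermediate results. A division by $b$ uses an equation $bb'=1$, and a test $a>0$ is written as $a=v^2$, $vv'=1$.

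Let $\mathcal U$ be an open set of inputs. A *piece of size $L$ over $\mathcal U$* is a subset of $\{(x,w)\in W:x\in\mathcal U\}$ that is both open and closed in that set.

**THEOREM 3.1.** *Let $h:\mathbb R^d\to\mathbb R^m$ be polynomial, with $h(x_0)=0$ and $\mathrm Dh(x_0)$ onto. Let $\mathcal U$ be an open neighborhood of $x_0$, and let $S$ be the union of the projections of finitely many pieces of size $L$ over $\mathcal U$. Assume that $h\le0$ componentwise on $S$ and that every zero of $h$ in $\mathcal U$ lies in the closure of $S$. Then $\mathrm D^3(\lambda^Th)(x_0)$ is $(6L,2m)$-simple for every $\lambda\in\mathbb C^m$.*

*Proof.* By (S2), it suffices to treat $\lambda$ with positive real entries.

*Step 1: a value function.* Choose affine coordinates $x=(y,t)$ in which $x_0=0$ and $h=t+O(|x|^2)$. Then $(y,h)$ are analytic coordinates near $0$. Write the zero set of $h$ locally as $t=t^*(y)$, and put $g(y)=-\lambda^Tt^*(y)$. This function is analytic and semialgebraic.

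Let $Q\subset\mathcal U$ be the compact box $|y|\le2\rho$, $\|h\|_\infty\le\rho$ in these coordinates. For small $\rho$, the derivatives $\partial(\lambda^Tt)/\partial h_j$ on $Q$ are at least some $c>0$. Hence

$$-\lambda^Tt\ge g(y)+c\|h(x)\|_1\qquad\text{on }S\cap Q.\tag{3.1}$$

*Step 2: approximation by critical values.* For each piece, with equations $q_j=0$, define a polynomial in $y$ and $z=(x',w)$, where $x'=(y',t')$:

$$\Phi(y,z)=\Phi_0(y,z)+M\sum_jq_j(z)^2,\qquad \Phi_0=-\lambda^Tt'+\kappa|y'-y|^2+\varepsilon|w|^2.$$

We claim that for every small $\eta>0$ there are $\kappa,\varepsilon,M$ such that

(∗) for each $|y|\le\rho$, one of the functions $\Phi(y,\cdot)$ has a critical value within $2\eta$ of $g(y)$.

Assume $2\eta<c\rho$. By (3.1) and the Lipschitz continuity of $g$, we can take $\kappa>4\eta/\rho^2$ so large that

$$\Phi_0\ge g(y)-\eta+c\|h(x')\|_1+\tfrac\kappa2|y'-y|^2+\varepsilon|w|^2\tag{3.2}$$

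at all points of the pieces with $x'\in Q$.

The compact set $\{(y,t^*(y)):|y|\le\rho\}$ lies in the closure of $S$. So there are finitely many points of the pieces, with $x'\in Q$, such that for each $|y|\le\rho$ one of them satisfies $-\lambda^Tt'+\kappa|y'-y|^2\le g(y)+\eta/2$. Choose $\varepsilon>0$ so that $\varepsilon|w|^2\le\eta/2$ at these points.

Within the compact set $Q\times\{\varepsilon|w|^2\le3\eta\}$, each piece has a compact relative neighborhood containing no other point of its product system. Minimize $\Phi(y,\cdot)$ over these neighborhoods and over all pieces. The minimum is at most $g(y)+\eta$.

Let $M\to\infty$ along with a convergent sequence of values of $y$. Every limit point of the minimizers lies in a piece and satisfies $\Phi_0\le g(y)+\eta$. By (3.2), it also satisfies

$$\|h(x')\|_1<\rho,\qquad |y'|<2\rho,\qquad \varepsilon|w|^2\le2\eta,\qquad \Phi_0\ge g(y)-\eta.$$

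It is therefore an interior point of the set over which we minimize. For large $M$, uniformly in $y$, the minimizers are thus critical points with value at least $g(y)-2\eta$. This proves (∗).

Statement (∗) is semialgebraic. By semialgebraic choice [8], we may take $\kappa,\varepsilon,M$ to be semialgebraic functions of $\eta$, and the piece and the critical point $z$ to be semialgebraic functions of $(y,\eta)$. These functions are smooth outside a semialgebraic set of dimension at most $d-m$, whose frontier has smaller dimension. So there are an open ball $Y$ in $\{|y|<\rho\}$ and $\eta_0>0$ such that, on $Y\times(0,\eta_0)$, the piece is fixed and all choices are smooth. Put $g_\eta(y)=\Phi(y,z(y,\eta))$.

*Step 3: the third derivative of a critical value.* Fix $\eta$ and let $\iota(y)=(y,z(y,\eta))$. The second and third derivatives of $\iota$ have only $z$-components. Now $\mathrm D_z\Phi(\iota(y))=0$, and differentiating this identity gives $\mathrm D^2\Phi[(0,\cdot),\iota'a]=0$ for every $a$. The chain rule therefore reduces to

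$$\mathrm D^3g_\eta[a_1,a_2,a_3]=\mathrm D^3\Phi[\iota'a_1,\iota'a_2,\iota'a_3].$$

(This is a case of Wigner's $2n+1$ rule in perturbation theory.)

Only the nonlinear $q_j$ contribute to $\mathrm D^3\Phi$. Each $\mathrm D^3(q_j^2)$ is a sum of three terms of the type $2\,\mathrm D^2q_j\otimes \mathrm Dq_j$, and $\mathrm D^2q_j$ has rank at most two. Thus $\mathrm D^3g_\eta(y)$ has rank at most $6L$.

*Step 4: passing to the limit.* Let $e(y,\eta)$ be smooth and semialgebraic, with $e\to0$ pointwise on $Y$ as $\eta\to0$. We show that any partial derivative $\partial e$ in $y$ tends to zero on a smaller ball.

Its pointwise limit exists in $[-\infty,\infty]$, and the set where this limit is nonzero is semialgebraic. Suppose that this set has interior. By Baire's theorem, one of the closed sets

$$\{y:\pm\partial e(y,\eta)\ge1/j\text{ for all }\eta<1/j\},\qquad j>1/\eta_0,$$

contains a ball. Integration along a segment in that ball contradicts $e\to0$. So the set is nowhere dense, and a smaller ball avoids it.

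Apply this finitely many times, starting from $e=g_\eta-g$. It follows that $\mathrm D^3g(y)$ has border rank at most $6L$ on some ball. Since $g$ is analytic and the condition is algebraic, the same holds at $y=0$.

*Step 5: returning to $h$.* Differentiate $\lambda^Th(y,t^*(y))=0$ three times at $0$, where $\mathrm Dt^*=0$. Restrict to the directions $(a,0)$ for which $\mathrm D^2(\lambda^Th)(0)[(a,0),(0,\cdot)]=0$. They form a subspace of codimension at most $2m$. On it the mixed terms vanish, leaving $\mathrm D^3(\lambda^Th)(0)=\mathrm D^3g(0)$. ∎

Randomized programs also give rise to pieces. Fix the random inputs, which we call the seed, and fix a path. Represent every intermediate result as a quotient of polynomials in $x$ by the usual rules for fractions. Let $F$ be the product of those numerators of tested values that are not identically zero. Then $F\not\equiv0$, and $F$ can be computed in $O(T)$ operations.

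Call $x$ *critical* for the seed if $F(x)=0$ for the path taken by $x$. If $x$ is not critical, all nearby inputs take the same path, and any number returned is continuous at $x$.

**LEMMA 3.2.** *Let $K\subset\mathcal U$ be open. Suppose that $\partial K\cap\mathcal U$ lies in the closure of the union of the images of at most two real analytic maps, each defined on a connected open subset of a Euclidean space. Suppose that every point of these images is critical with positive probability for a randomized program of cost $T$. Then some piece of size $O(T)$ over $\mathcal U$ projects onto a dense subset of $K$.*

*Proof.* Let $\beta$ be one of the maps. Criticality is a semialgebraic condition on the input and the seed. By Fubini's theorem, there is a seed for which $\beta(v)$ is critical on a set of $v$ of positive measure. There are finitely many paths, so one of their polynomials vanishes at $\beta(v)$ on a set of positive measure. By analyticity it vanishes on the whole image.

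Multiplying at most two such polynomials gives $F\not\equiv0$ that vanishes on $\partial K\cap\mathcal U$. Let $W$ describe the computation of $F(x)$ together with an equation $F(x)w_0=1$. No point of $W$ lies over $\partial K\cap\mathcal U$. Hence the part of $W$ over $K$ is a piece, and its projection is $K\setminus\{F=0\}$. ∎

## 4. The cost of bounding $\|G\|_\infty$

We apply Theorem 3.1 at two corners: a nilpotent matrix for the staircase form, and an all-pass system for a general pattern.

### 4.1. Staircase form

*Proof of Theorem 2.1.* The input $x$ consists of the entries $a_{ij}$ with $i\le j$, and $G=1/\chi$. Let $\mathcal U$ be the whole input space and $K$ the set of stable inputs. Let $h(x)\in\mathbb R^n$ be minus the vector of nonleading coefficients of $\chi$.

Let $\chi_j$ be the characteristic polynomial of the trailing principal submatrix that starts in row $j$, with $\chi_{n+1}=1$. Then $\chi=s\chi_2-\sum_ja_{1j}\chi_{j+1}$. The $\chi_{j+1}$ are monic of degrees $n-j$, so $h$ and rows $2,\dots,n$ of $A$ are global analytic coordinates. In particular, $\mathrm Dh$ is onto.

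A real stable monic polynomial has positive coefficients, so $h<0$ on $K$. Since $(s+\tau)^n\to s^n$ as $\tau\downarrow0$, all zeros of $h$ lie in $\overline K$. We take $x_0=0$. It remains to find pieces of size $O(T)$ whose projections form a dense subset of $K$.

In model (C), take the product system of a path that returns a number $\gamma$. Its part over $K$ is relatively open. On that part, $\gamma|\chi(i\omega)|\ge1$ for all $\omega$. This inequality persists at limit points and excludes imaginary roots there, so the part is also closed. These pieces together project onto $K$. For the stability test, the product systems of the accepting paths already do so.

In model (R), let $x\in\partial K$ be critical with probability zero, and let $x_j\to x$ within $K$. The corresponding norms tend to infinity. For almost every seed the numbers returned at $x_j$ stay bounded, so the probability of success tends to zero, a contradiction. For the stability test, the answers at $x_j$ and at the unstable input $x$ eventually agree, which is also a contradiction.

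The boundary $\partial K$ is the closure of the two families $\chi=sq$ and $\chi=(s^2+\omega^2)q$, where $q$ is real, monic, and stable, and rows $2,\dots,n$ are arbitrary. Both parameter sets are open and connected, since the roots of $q$ can be moved along straight lines to $-1$. So Lemma 3.2 applies.

By Theorem 3.1, the third derivative at $0$ of every coefficient of $\chi$ is $(O(T),2n)$-simple.

The cycle expansion of the determinant writes $\chi$ as a sum over collections of disjoint intervals in $\{1,\dots,n\}$. An interval $[i,j]$ contributes the factor $-a_{ij}$, and each uncovered index contributes $s$. Let $k=\lfloor(n-2)/4\rfloor$. Restrict the three arguments of the third derivative by placing

$$X_{pq}\text{ on }[p,\,k+q],\qquad Y_{q'l}\text{ on }[k+1+q',\,2k+1+l],\qquad Z_{l'p'}\text{ on }[2k+2+l',\,3k+2+p'],$$

with all six indices in $\{1,\dots,k\}$. These intervals are disjoint exactly when $q\le q'$ and $l\le l'$. Their total length is $3k+3$ exactly when

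$$p'-p=(q'-q)+(l'-l).$$

The coefficient of $s^{n-3k-3}$ thus yields $-\sum X_{pq}Y_{q'l}Z_{l'p'}$, summed under these conditions. Multiply $X_{pq}$ by $\tau^{-p}$ and $Z_{l'p'}$ by $\tau^{p'}$, and let $\tau\to0$. Only the terms with $p=p'$, $q=q'$, and $l=l'$ survive.

By (S1) and (S2), $\langle k\rangle$ is $(O(T),2n)$-simple. Lemma 2.4 completes the proof. ∎

### 4.2. Arbitrary condensed forms

Let $\Psi(\Sigma)\in\mathbb C^{2n+1}$ list the nonleading coefficients of $\chi$ and all coefficients of $\nu$. On the space of all systems, this polynomial map is onto and is invariant under changes of state variables. It therefore maps the open set in Definition 2.2 to a set with interior, so its restriction to $\mathcal L_\Gamma$ is dominant. From now on $\Psi$ denotes that restriction.

**LEMMA 4.1.** *If a program as in Theorem 2.3 has cost $T$, then $\mathrm D^3(\mu^T\Psi)(\Sigma)$ is $(O(T),4n+2)$-simple for every $\Sigma\in\mathcal L_\Gamma$ and every $\mu\in\mathbb C^{2n+1}$.*

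*Proof.* Write $\chi^*(s)=\overline{\chi(-\bar s)}$. Call $(\chi,\zeta\chi^*)$ an all-pass pair if $\chi$ is monic and stable and $|\zeta|=1$. These pairs are Zariski dense in $\mathbb C^{2n+1}$, because the coefficients of $\chi$, their conjugates, and $\zeta$ are algebraically independent functions on this parameter set.

The image under $\Psi$ of any nonempty Zariski open set contains a nonempty Zariski open set, and hence an all-pass pair. Consequently, the points $\Sigma_0$ at which $\mathrm D\Psi$ is onto and $\Psi(\Sigma_0)=(\chi_0,\nu_0)$ is all-pass are Zariski dense in $\mathcal L_\Gamma$. By (S2), it suffices to treat such a point.

Define the real polynomial $u(\omega)=|\chi(i\omega)|^2-|\nu(i\omega)|^2$, of degree at most $2n$, and put

$$h(\Sigma)=-\big(u(0),u(1),\dots,u(2n)\big).$$

Then $h(\Sigma_0)=0$. Regard $h$ as a polynomial in $\Sigma$ and $\overline\Sigma$, and let $h^\flat$ be obtained by freezing $\overline\Sigma$ at $\overline\Sigma_0$. Its entries are the values of $\nu\nu_0^*-\chi\chi_0^*$ at $2n+1$ distinct points, so $h^\flat$ is an affine function of $\Psi$.

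This affine function is invertible. An element $(\delta\chi,\delta\nu)$ of its kernel satisfies $\bar\zeta\chi_0\,\delta\nu=\chi_0^*\,\delta\chi$ identically. Since $\chi_0$ and $\chi_0^*$ are coprime and $\deg\delta\chi<n$, both components vanish. It follows that $\mathrm Dh(\Sigma_0)=2\operatorname{Re}\mathrm Dh^\flat(\Sigma_0)$ is onto.

Choose a neighborhood $\mathcal U$ of $\Sigma_0$ that consists of stable systems and on which $u$ and some further analytic coordinates range over a product of two balls. Let $K$ be the part of $\mathcal U$ where $\|G\|_\infty<1$. It is described by the conditions $u>0$ on $\mathbb R$ and $\deg u=2n$. The zeros of $h$ are the points with $u=0$, and they lie in $\overline K$.

In model (C), the accepting paths give pieces over $\mathcal U$. Their projections cover $K$ and lie in $\{\|G\|_\infty\le1\}$, where $h\le0$.

In model (R), a point of $\partial K\cap\mathcal U$ has norm one. By scaling $C$ and $D$, it is a limit both of inputs that must be accepted and of inputs that must be rejected. It is therefore critical with positive probability. The boundary lies in the closure of the family $u=(\omega-\omega_0)^2q(\omega)$, where $q$ is positive and of degree $2n-2$; polynomials of lower degree arise as $\omega_0\to\infty$. The parameters for which $u$ lies in the chosen ball form an open set, which is connected because $q$ can be scaled down. So Lemma 3.2 applies.

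In both cases, Theorem 3.1 shows that $\mathrm D^3(\lambda^Th)(\Sigma_0)$ is $(O(T),4n+2)$-simple for all complex $\lambda$. Restricting this complexified form to the directions in which $\overline\Sigma$ is fixed gives $\mathrm D^3(\lambda^Th^\flat)(\Sigma_0)$. These are exactly the forms $\mathrm D^3(\mu^T\Psi)(\Sigma_0)$. ∎

For $\Sigma\in\mathcal L_\Gamma$ and points $s_1,\dots,s_k$ outside its spectrum, put $R_j=(s_jI-\Sigma)^{-1}$. For $X,Y,Z\in\mathcal L_\Gamma$, define

$$\mathcal T(X,Y,Z)=\sum_{j=1}^k\big[\operatorname{tr}(XR_jYR_jZR_j)+\operatorname{tr}(XR_jZR_jYR_j)\big].\tag{4.1}$$

This is the third derivative of $-\sum_j\log\det(s_jI-\Sigma)$, which by (2.1) is a function of $\Psi$. Lemma 4.1 and (S3) show that every form (4.1) is $(O(T),6n+3)$-simple.

We must now find matrix multiplication inside these forms, although $\Gamma$ need not contain any large full block. View $\Gamma$ as a digraph, with an arc $u\to v$ for each $(u,v)\in\Gamma$.

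We use the directed regularity lemma [1] in the following form. For each $\epsilon>0$ there is $q_0$ such that the vertices of every sufficiently large digraph can be divided into $q$ classes, with $1/\epsilon\le q\le q_0$ and sizes differing by at most one, so that all but $\epsilon q^2$ ordered pairs of distinct classes are regular. A pair is regular if its arc density changes by at most $\epsilon$ on passing to subsets of relative size at least $\epsilon$.

**LEMMA 4.2.** *There is an absolute constant $c>0$ such that the following holds for all large $N$. Let $\Gamma$ be a strongly connected digraph on $N$ vertices that contains all loops and has at least $N^2/2$ arcs. Then, for some $k\ge cN$, the form $\langle k\rangle$ is a limit of forms obtained from (4.1) by scaling and linear substitutions.*

*Proof. Step 1: layers.* Apply the regularity lemma with $\epsilon=10^{-7}$, obtaining classes of size $m$ or $m+1$. At least $0.48q^2$ ordered pairs of classes are regular with density at least $1/100$. A digraph on $q$ vertices with no walk on twelve vertices is acyclic and $11$-partite, so it has at most $5q^2/11$ arcs. These pairs therefore contain a walk through twelve classes, possibly with repetitions.

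Choose disjoint subsets $V_{-1},V_0,\dots,V_{10}$ of these classes, each of size $\lfloor m/12\rfloor$, and put $k=\lceil\epsilon(m+1)\rceil$. Regularity gives the following property.

(†) If $S\subset V_i$ and $S'\subset V_{i+1}$ have at least $k$ elements each, then there are at least $|S||S'|/200$ arcs from $S$ to $S'$.

This has two consequences. First, for such an $S'$, fewer than $k$ vertices of $V_i$ have fewer than $|S'|/200$ out-neighbors in $S'$, and the same holds with the direction reversed. Second, for $i<l$, any $k$-subset of $V_i$ is joined to any $k$-subset of $V_l$ by a path of length $l-i$, because at each step fewer than $k$ vertices are unreachable.

*Step 2: a return path.* Choose $b\in V_{-1}$ with at least $|V_0|/200$ out-neighbors in $V_0$, and $a\in V_{10}$ with at least $|V_9|/200$ in-neighbors in $V_9$. Let $P$ be a shortest path from $a$ to $b$.

For $0\le i\le9$, choose $V_i'\subset V_i$, of size at least $|V_i|/400$, that is either contained in $P$ or disjoint from it. Choose $V_0'$ and $V_9'$ among the neighbors just mentioned. If $V_i'\subset P$, let $U_i$ be $V_i'$ without its first $2k$ and last $2k$ vertices along $P$. Otherwise let $U_i=V_i'$. Then $|U_i|\ge400k$.

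If $i<l$ and both $U_i$ and $U_l$ lie on $P$, then all of $U_l$ precedes all of $U_i$. Otherwise the last $k$ vertices of $V_l'$ would come more than $2k>9$ steps after the first $k$ vertices of $V_i'$, and Step 1 would give a shorter path from $a$ to $b$.

For $i=0,3,6,9$, shrink $U_i$ to exactly $k$ vertices, each having at least $2k$ out-neighbors in $U_{i+1}$ (if $i<9$) and at least $2k$ in-neighbors in $U_{i-1}$ (if $i>0$). Step 1 permits this.

Let $H$ be the acyclic digraph consisting of $P$, the arcs from $U_9$ to $a$ if $U_9$ is disjoint from $P$, and the arcs from $b$ to $U_0$ if $U_0$ is disjoint from $P$. Along any path in $H$, the layers $U_i$ are met in nonincreasing order of $i$.

*Step 3: three full matrices.* For $i\in\{1,2,3,4,6,7\}$, let $C_i$ be a generic matrix supported on the arcs from $U_i$ to $U_{i+1}$. Restrict $X$, $Y$, and $Z$ to the arcs $U_0\to U_1$, $U_5\to U_6$, and $U_8\to U_9$, respectively. We claim that the linear maps

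$$X\mapsto XC_1C_2,\qquad Y\mapsto C_3C_4Y,\qquad Z\mapsto C_6C_7Z\tag{4.2}$$

are onto $\mathbb C^{k\times k}$.

For the first map, fix $u\in U_0$. There are $k$ vertex-disjoint paths of length two from the out-neighbors of $u$ in $U_1$ to the vertices of $U_3$. They can be chosen one at a time by (†): both $u$ and the next target always have at least $k$ unused neighbors. Hence the rows of $C_1C_2$ indexed by the out-neighbors of $u$ have rank $k$ for some choice of $C_1,C_2$, and so for a generic choice. Row $u$ of $XC_1C_2$ can therefore be prescribed arbitrarily. The other two maps are treated in the same way, column by column.

*Step 4: the limit.* Call the vertices of $U_1\cup\dots\cup U_8$ *middle* vertices. Let $\Sigma$ have the blocks $C_i$, ones on the arcs of $H$, the diagonal entry $-M$ at each middle vertex, and fixed distinct diagonal entries $d_v$ at the other vertices. All its other entries are zero.

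The entry $R_{uv}$ of $R=(sI-\Sigma)^{-1}$ is a sum over walks from $u$ to $v$ along off-diagonal entries. A walk contributes the product of its arc weights, a factor $1/(s+M)$ for each visit to a middle vertex, and a factor $1/(s-d_z)$ for each visit to any other vertex $z$. Every cycle contains a middle vertex, so the sum converges for large $M$ when $s$ differs from all $d_z$. Its leading term comes from the walks with the fewest middle visits.

A walk reaches a layer of higher index only through an arc of some $C_i$. There is no $C_5$, so $R_{U_1U_8}=0$, and the second trace in (4.1) vanishes. For the same reason, as $M\to\infty$,

$$M^5R_{U_1U_5}\to C_1C_2C_3C_4,\qquad M^3R_{U_6U_8}\to C_6C_7.$$

Now consider a walk from $u\in U_9$ to $v\in U_0$. Whenever it takes an arc of some $C_i$ from a vertex of $P$, its next vertex on $P$ is an earlier one. It must therefore visit all middle vertices on $P$, say $e$ in number. It makes exactly $e$ middle visits only if it is the unique path from $u$ to $v$ in $H$.

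All these paths pass through one vertex: the last vertex of $U_9$ if $U_9\subset P$, and $a$ otherwise. Splitting them there gives

$$M^eR_{uv}\to f_u(s)g_v(s).$$

The functions $f_u$ are linearly independent. If $U_9\subset P$, they are reciprocals of polynomials of distinct degrees. Otherwise they equal $1/(s-d_u)$ times a common factor. The same applies to the $g_v$. So, for generic $s_1,\dots,s_k$, the matrix $\Omega=\sum_jf(s_j)g(s_j)^T$ is invertible, and

$$M^{8+e}\,\mathcal T(X,Y,Z)\to\operatorname{tr}\big((XC_1C_2)(C_3C_4Y)(C_6C_7Z)\,\Omega\big).$$

Substituting right inverses of the maps (4.2) and absorbing $\Omega$ gives $\langle k\rangle$. ∎

*Proof of Theorem 2.3.* The unitary group has real dimension $n^2$. Definition 2.2 therefore implies $n^2+2|\Gamma|\ge2(n+1)^2$, and so $|\Gamma|\ge(n+1)^2/2$.

Suppose that $\Gamma$ is not strongly connected. Then all $\Sigma\in\mathcal L_\Gamma$ are block triangular after a fixed permutation, with a diagonal block that avoids the index $0$. By (2.1), the characteristic polynomial of that block divides both $\chi$ and $\nu$. This contradicts the dominance of $\Psi$.

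Thus Lemma 4.2 applies with $N=n+1$. By (S1) and (S2), $\langle k\rangle$ is $(O(T),6n+3)$-simple with $k=\Omega(n)$. Lemma 2.4 gives the result, and all constants are absolute. ∎

## 5. Hard examples in finite precision

Theorems 2.1 and 2.3 bound costs that depend on $n$ alone. The cost of a numerical method may also grow with the logarithms of the accuracy and the conditioning. The following reduction applies to such methods. Recall that the distance to instability of a stable matrix $A$ is the reciprocal of $\sup_\omega\|(i\omega I-A)^{-1}\|$.

**THEOREM 5.1.** *Fix $a>0$. Given a graph on $k$ vertices, one can construct, in $k^2(\log k)^{O(1)}$ bit operations, a number $\gamma>0$ and a stable complex system of order $n=O(k)$ such that*

$$\|G\|_\infty\le\gamma\ \text{ if the graph has no triangle},\qquad \|G\|_\infty\ge n^a\gamma\ \text{ otherwise}.$$

*The entries have $O(\log k)$ bits, and the distance to instability is at least $k^{-O(1)}$. The system can be taken in Schur form or in staircase form. In Schur form, the same gap holds for $\sup_\omega\|(i\omega I-A)^{-1}\|$. The implied constants depend on $a$.*

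*Proof.* We may assume that $k$ is large. Let $E$ be the adjacency matrix and $t_{lj}=(E^3)_{lj}$. The integer $t_{jj}$ is positive exactly when vertex $j$ lies in a triangle.

Let $J$ be the $k\times k$ skew-symmetric tridiagonal matrix with unit subdiagonal. Then $J=V\operatorname{diag}(i\omega_j)V^H$, where $\omega_j=2\cos(j\pi/(k+1))$ and $V$ is the unitary sine transform up to diagonal phases. Put $p=V^He_1$ and $q^T=e_k^TV$. The gaps between the $\omega_j$ and the numbers $|p_j|,|q_j|$ are all $\Omega(k^{-2})$.

Let $\rho=k^{-\beta}$ for a large constant $\beta$. The symbol $O^*$ hides a power of $k$ that is independent of $\beta$.

*Schur form.* Put $\Lambda=\operatorname{diag}(i\omega_j-\rho)$ and

$$A=\begin{bmatrix}\Lambda&E&0&0\\0&-I&E&0\\0&0&-I&E\\0&0&0&\Lambda\end{bmatrix}.$$

The top right block of $(sI-A)^{-1}$ has entries

$$\frac{t_{lj}}{(s-i\omega_l+\rho)(s+1)^2(s-i\omega_j+\rho)}.$$

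On the imaginary axis, the entries with $l\ne j$ and all the other blocks are $O^*(\rho^{-1})$. At $s=i\omega_j$, the $(j,j)$ entry has modulus at least $t_{jj}/(5\rho^2)$, and the other diagonal entries of this block are $O^*(1)$. Choose $B$ and $C$ so that $G$ is the sum of the entries of this block. For large $\beta$, both stated gaps follow.

*Staircase form.* First consider the auxiliary system

$$\dot x=(J-\rho^2I)x+Wz+e_1u,\qquad \dot z=(J-\rho^9I)z+e_1y,\qquad y=x_k,\tag{5.1}$$

where $W=i\rho^{10}V\operatorname{diag}(q)^{-1}E^3\operatorname{diag}(p)^{-1}V^H$. Its transfer function is $\widehat G=G_1/(1-L)$, with

$$G_1=\sum_j\frac{p_jq_j}{s-i\omega_j+\rho^2},\qquad L=\sum_{l,j}\frac{i\rho^{10}\,t_{lj}}{(s-i\omega_l+\rho^2)\,\zeta_j},\qquad \zeta_j=s-i\omega_j+\rho^9.$$

Let $\operatorname{Re}s\ge0$. If all $|\zeta_j|\ge\rho^7$, then $L=O^*(\rho)$. If $|\zeta_j|<\rho^7$ for some $j$, then $\zeta_jL=it_{jj}\rho^8+O^*(\rho^{10})$. Since $\operatorname{Re}\zeta_j\ge\rho^9$, this gives

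$$1-L=(1+O^*(\rho))\,\frac{\zeta_j-it_{jj}\rho^8}{\zeta_j}.$$

Thus $|1-L|\ge\rho^2/2$ on the closed right half-plane. The state matrix $\widehat A$ of (5.1) is a rank-one modification of a stable block triangular matrix. By the Sherman–Morrison formula it is stable, and $\|(sI-\widehat A)^{-1}\|\le k^{O(1)}/(1+|s|)$ on that half-plane.

If there is no triangle, then $|1-L|\ge1/2$ and $\|\widehat G\|_\infty\le2\rho^{-2}$. If $t_{jj}>0$, then at $s=i(\omega_j+t_{jj}\rho^8)$ we have $|1-L|\le2\rho$ and $|G_1|=\Omega(k^{-4}\rho^{-2})$. This is the required gap for large $\beta$.

It remains to avoid forming $E^3$. Write $W=W_1W_2W_3$, starting from the factors

$$k^5i\rho^{10}V\operatorname{diag}(q)^{-1}E,\qquad k^{-5}E,\qquad E\operatorname{diag}(p)^{-1}V^H.$$

Append a zero column to the first two. Append to each of the last two a row that makes its column sums zero. These three matrices can be formed within the stated time by fast sine transforms.

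Between $x$ and $z$, insert states $f_1,\dots,f_{2k+2}$, and write $f_0=x_k$. Let $\delta'$ and $\delta''$ be the first and second halves of the vector of differences $f_i-f_{i-1}$. Impose

$$M^{-1}\dot f_i=f_{i-1}-f_i+v_i,\qquad v=\begin{bmatrix}W_2\delta''\\W_3z\end{bmatrix}.$$

In (5.1), replace $Wz$ by $W_1\delta'$ and $e_1y$ by $e_1f_{2k+2}$. In the order $(x,f,z)$, the state matrix $A$ is upper Hessenberg and $B=e_1$. Setting $M^{-1}=0$ gives $\delta'=W_2W_3z$ and $f_{2k+2}=x_k$, which recovers (5.1).

The diagonal block belonging to $f$ is $MF$, where $F$ is the lower shift minus $I$, plus a term of norm $O(k^{-3})$. The Hermitian part of $F$ is therefore at most $-\Omega(k^{-2})I$. For $\operatorname{Re}s\ge0$, it follows that $(sM^{-1}I-F)^{-1}=O^*(1)$, and that this matrix differs from $-F^{-1}$ by $O^*(|s|/M)$.

Eliminating $f$ from $sI-A$ thus leaves $sI-\widehat A+O^*(|s|/M)$. Take $M$ to be a sufficiently large power of $k$. Then $A$ is stable, its resolvent is polynomially bounded on the closed right half-plane, and $\|G-\widehat G\|_\infty\le1$.

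In both constructions, the resolvent bound allows the entries to be rounded to $O(\log k)$ bits without losing stability, the zero pattern, or the gap. ∎

Triangles can be detected in $O(k^{\alpha+\epsilon})$ operations [18], and we know of no algorithm with a smaller exponent. A method of nearly quadratic cost that estimated the norm in either form within a polynomial factor would detect triangles in nearly quadratic time. The same holds for the distance to instability of a triangular matrix, the quantity estimated from the Schur form in [24].

## 6. Conclusions

In exact arithmetic, the global test left expensive in [16] has the exponent of matrix multiplication. This remains true if randomization is allowed, or if all local problems are solved for the price of their residuals. For complex data it remains true on every condensed form in the sense of Definition 2.2. In particular, a global test made of $n^{o(1)}$ steps of quadratic cost would imply $\alpha=2$. The bounds are worst-case bounds, and they exceed $n^2$ only if $\alpha>2$.

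Two restrictions in Theorem 2.3 cannot simply be removed. If $A$ is stable and $\|G\|_\infty<1$, then the Riccati equation of the bounded real lemma has a Hermitian solution. Conversely, any Hermitian solution, together with $|D|<1$, proves $\|G\|_\infty\le1$. Its residual can be tested on a random vector in $O(n^2)$ operations, so a certificate followed by random choices escapes the bound. In a unitary basis that diagonalizes the solution, the residual can even be evaluated deterministically in $O(n^2)$ operations. A unitary reduction can therefore make the global certificate cheap, but, unless $\alpha=2$, it must do more than create off-diagonal zeros.
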